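# A short convergence proof for a projected–gradient interior–point algorithm for complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Júdice, Martínez and Patrício proposed an algorithm for continuously differentiable complementarity problems that combines inexact Newton and projected–gradient directions. They proved that its cluster points are stationary for the natural merit function, and that a limit of iterates at which the Newton direction is used is a solution. This note gives a short direct proof of that theorem under the same hypotheses. Both conclusions follow from one fact: along any convergent subsequence of iterates, the derivative of the merit function in the search direction tends to zero. No limiting direction is constructed, and the line search is analyzed only once. A proof without cases is also given for their result on the maximum stepsize, which concerns affine problems, exact Newton directions and centering targets below the current complementarity products.

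**Keywords** Complementarity problems · Interior–point algorithms · Global convergence · Nonmonotone line search

## 1 Introduction

Let $n\ge 1$ and let $H:\mathbb R^{2n+m}\to\mathbb R^{n+m}$ be continuously differentiable. The complementarity problem considered here asks for $x,w\in\mathbb R^n$ and $y\in\mathbb R^m$ with

$$H(x,y,w)=0,\qquad x_iw_i=0\quad(i=1,\dots,n),\qquad x,w\ge 0. \tag{1}$$

Linear and nonlinear complementarity problems and KKT systems have this form.

Algorithm PGIN of Andreani, Júdice, Martínez and Patrício [2] tries an interior–point Newton direction for (1) and falls back on a projected–gradient direction when a safeguard fails. The stepsize comes from a nonmonotone line search of Li–Fukushima type [9]. The main theorem of [2] says that every cluster point is stationary for the sum of squared residuals, and solves (1) if it is a limit of iterates at which the Newton direction is used. Conditions under which all stationary points are solutions are given in [3].

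The proof in [2], which is the only earlier proof of this theorem that I know, has four cases and five index sets. It extracts convergent subsequences of directions, centering parameters and gradient scalings. It shows that a limiting Newton direction satisfies the Newton conditions at the cluster point, applies there two descent lemmas based on an auxiliary quadratic model, and then repeats the backtracking argument for projected gradients.

The standard line–search theorems, such as [4, Proposition 1.2.1] and [8, Theorem 3.4], do not apply as stated. In PGIN the acceptance test is not Armijo's, the first trial stepsize can be arbitrarily small, and the next iterate need not lie on the search line. A related hybrid method is analyzed in [7, Theorem 10], again through a limiting direction, with a bounded level set and an explicit descent test in the algorithm. A variant of PGIN for underdetermined systems appears in [1]; I have not been able to compare its proof with the one below.

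The present proof follows a single scalar, the slope $p_k$ of the merit function along the $k$th direction. This slope bounds the squared residual in a Newton iteration and the squared projected gradient in any other iteration (Lemma 1). It tends to zero along convergent subsequences, whichever directions are used (Lemma 2). The theorem follows at once, with no compactness argument and no argument by contradiction.

The ingredients are classical. Proving that slopes vanish, separately from studying the directions, is the scheme of Ortega and Rheinboldt [10, Chapter 14]. The estimates in Lemma 1 are familiar from inexact Newton methods [6] and projected–gradient methods [5]. Summing the acceptance test goes back to [9], and the mean value theorem at a rejected stepsize is used in [2], as in most analyses of backtracking. The contribution here is to make one estimate serve both kinds of iteration, which removes the limiting constructions of [2].

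Section 2 describes the directions and the algorithm. The convergence theorem is proved in Section 3, and the affine case is treated in Section 4. Section 5 contains final comments.

**Notation** The norm $\|\cdot\|$ is Euclidean, and $z=(x,y,w)$, $d=(d_x,d_y,d_w)$. The projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ has the standard characterization: for $q\in\Omega$,

$$q=P_\Omega(u)\iff (q-u)^\top(v-q)\ge0\ \text{ for all }v\in\Omega. \tag{2}$$

## 2 Search directions and the algorithm

Let $\Omega=\{z: x\ge0,\ w\ge0\}$ and

$$F(z)=\big(H(z),\,x_1w_1,\dots,x_nw_n\big),\qquad f(z)=\tfrac12\|F(z)\|^2,$$

so that $\nabla f(z)=F'(z)^\top F(z)$. For $\eta>0$, the *projected–gradient direction* is

$$g(z,\eta)=P_\Omega(z-\eta\nabla f(z))-z.$$

A point $z\in\Omega$ is *stationary* if $g(z,1)=0$. By (2), this means that $\nabla f(z)^\top(v-z)\ge0$ for all $v\in\Omega$.

Fix $\theta\ge0$ and $\sigma>0$ with $\kappa:=\sqrt{\theta^2+\sigma^2}<1$. A vector $d$ is an *inexact Newton direction* at $z\in\Omega$ if

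$$\|H(z)+H'(z)d\|\le\theta\|F(z)\| \tag{3}$$

and, for some $\sigma_1,\dots,\sigma_n\in[0,\sigma]$,

$$x_iw_i+x_i(d_w)_i+w_i(d_x)_i=\mu_i:=\sigma_i\frac{x^\top w}{n},\qquad i=1,\dots,n. \tag{4}$$

**Lemma 1** *Let $z\in\Omega$.*

*(a) If $d$ is an inexact Newton direction at $z$, then $(1-\kappa)\|F(z)\|^2\le-\nabla f(z)^\top d$.*

*(b) If $d=g(z,\eta)$, then $\|d\|^2\le-\eta\nabla f(z)^\top d$.*

*Proof* (a) Write $F=F(z)$ and $F'=F'(z)$. The vector $F+F'd$ has the two blocks $H(z)+H'(z)d$ and $\mu$. By the Cauchy–Schwarz inequality,

$$\|\mu\|^2\le\sigma^2\frac{(x^\top w)^2}{n}\le\sigma^2\sum_{i=1}^n(x_iw_i)^2\le\sigma^2\|F\|^2.$$

Together with (3), this gives $\|F+F'd\|\le\kappa\|F\|$. Hence

$$-\nabla f(z)^\top d=\|F\|^2-F^\top(F+F'd)\ge(1-\kappa)\|F\|^2.$$

(b) Since $z+d=P_\Omega(z-\eta\nabla f(z))$, (2) gives

$$\big(\nabla f(z)+d/\eta\big)^\top(v-z-d)\ge0\quad\text{for all }v\in\Omega. \tag{5}$$

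Take $v=z$. □

**Algorithm PGIN** [2]

**Step 0.** Choose $z^0\in\Omega$, numbers $\gamma_k>0$ with $\sum_k\gamma_k<\infty$, and constants $\rho>0$, $\beta\in(0,\frac12)$, $\tau\in(0,1]$, $0<\bar\eta_1<\bar\eta_2$ and $0<c_{\rm small}<\min\{1,c_{\rm big}\}$. Iteration $k=0,1,\dots$ uses some $\eta_k\in[\bar\eta_1,\bar\eta_2]$ and $\tau_k\in[\tau,1]$.

**Step 1.** Stop if $g(z^k,\eta_k)=0$.

**Step 2.** Try to compute an inexact Newton direction $d^k$ at $z^k$. If none is obtained, or if $\|d^k\|>c_{\rm big}$, go to Step 4.

**Step 3.** Set
$$\alpha_k^{\max}=\min\big\{1,\ \tau_k\sup\{\alpha\ge0:z^k+\alpha d^k\in\Omega\}\big\}.$$
If $\alpha_k^{\max}>c_{\rm small}\min\{1,\|d^k\|\}$, go to Step 5.

**Step 4.** Set $d^k=g(z^k,\eta_k)$ and $\alpha_k^{\max}=\tau_k$.

**Step 5.** Starting from $\alpha=\alpha_k^{\max}$, replace $\alpha$ by a number in $[\beta\alpha,(1-\beta)\alpha]$ until

$$\|F(z^k+\alpha d^k)\|\le\|F(z^k)\|-\rho\|\alpha d^k\|^2+\gamma_k. \tag{6}$$

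Call the accepted value $\alpha_k$.

**Step 6.** Take any $z^{k+1}\in\Omega$ with $\|F(z^{k+1})\|\le\|F(z^k+\alpha_kd^k)\|$.

**Remarks**

1. Every choice of parameters permitted in [2], including forcing terms $\theta_k\le\theta$ in (3), is permitted here. Step 5 terminates because $\gamma_k>0$, and its trial points lie in $\Omega$ by convexity.
2. Iteration $k$ is a *Newton iteration* if it skips Step 4, and a *gradient iteration* otherwise. In both cases, with $c=\min\{\tau,c_{\rm small}\}$,
$$\alpha_k^{\max}\ge c\min\{1,\|d^k\|\}. \tag{7}$$

## 3 Global convergence

Let $\{z^k\}$ be an infinite sequence generated by Algorithm PGIN, and put

$$p_k=-\nabla f(z^k)^\top d^k,\qquad s_k=\alpha_k\|d^k\|.$$

By Lemma 1, $p_k\ge0$.

**Lemma 2** *If $z^k\to z^*$ along an infinite set $K\subset\mathbb N$, then $p_k\to0$ along $K$.*

*Proof* By (6) and Step 6, $\rho s_k^2\le\|F(z^k)\|-\|F(z^{k+1})\|+\gamma_k$. Summing over $k$ shows that $\sum_k s_k^2<\infty$, so $s_k\to0$. Along $K$, the vectors $F(z^k)$ and $\nabla f(z^k)$ are bounded. So is $d^k$, because Step 2 and Lemma 1(b) give $\|d^k\|\le\max\{c_{\rm big},\bar\eta_2\|\nabla f(z^k)\|\}$.

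At the indices $k\in K$ where the first trial is accepted, (7) gives $c\min\{\|d^k\|,\|d^k\|^2\}\le s_k$. Along these indices $d^k\to0$, and hence $p_k\to0$.

At any other $k\in K$, let $t$ be the last rejected trial, so that $t\|d^k\|\le s_k/\beta$. The inequality $\frac12(a^2-b^2)\ge b(a-b)$ and the failure of (6) give

$$f(z^k+td^k)-f(z^k)\ge\|F(z^k)\|\big(\|F(z^k+td^k)\|-\|F(z^k)\|\big)\ge-\rho\,\|F(z^k)\|\,t^2\|d^k\|^2.$$

By the mean value theorem, the left side equals $t\nabla f(\xi^k)^\top d^k$ for some $\xi^k$ with $\|\xi^k-z^k\|\le s_k/\beta$. Dividing by $t$, we obtain

$$p_k=\big(\nabla f(\xi^k)-\nabla f(z^k)\big)^\top d^k-\nabla f(\xi^k)^\top d^k\le\|d^k\|\Big(\|\nabla f(\xi^k)-\nabla f(z^k)\|+\frac{\rho}{\beta}\|F(z^k)\|\,s_k\Big).$$

Both $\xi^k$ and $z^k$ tend to $z^*$, and $\nabla f$ is continuous. Thus $p_k\to0$ along these indices too. □

**Theorem 1** ([2, Theorem 1]) *Let $H$ be continuously differentiable, let $\{z^k\}$ be generated by Algorithm PGIN, and suppose that $z^k\to z^*$ along an infinite set $K\subset\mathbb N$. Then:*

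1. *$z^*$ is a stationary point of $f$ on $\Omega$.*
2. *If $K$ contains infinitely many Newton iterations, then $F(z^*)=0$.*

*Proof* Since $\Omega$ is closed, $z^*\in\Omega$. By Lemma 2, $p_k\to0$ along $K$.

If $K$ contains infinitely many Newton iterations, then $(1-\kappa)\|F(z^k)\|^2\le p_k\to0$ along them, by Lemma 1(a). Hence $F(z^*)=0$, so $\nabla f(z^*)=0$ and $z^*$ is stationary.

Otherwise all large $k\in K$ are gradient iterations, and $\|d^k\|^2\le\bar\eta_2p_k\to0$ by Lemma 1(b). Write (5) for $z^k$, $d^k$ and $\eta_k\ge\bar\eta_1$, and let $k\to\infty$ in $K$. This gives $\nabla f(z^*)^\top(v-z^*)\ge0$ for all $v\in\Omega$. □

## 4 The linear case

Theorem 3 of [2] shows that, for affine $H$, exact Newton directions and small enough $\mu_i$, the maximum stepsize is the best one. It is proved there by locating the vertex of each of $n$ quadratics according to the signs of the direction. Taking logarithms avoids these cases.

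**Theorem 2** ([2, Theorem 3]) *Let $H$ be affine and $z\in\Omega$. Suppose that $d$ satisfies $H(z)+H'(z)d=0$ and (4), with $\mu_i<x_iw_i$ for all $i$. If $\bar\alpha\in(0,1]$ and $z+\bar\alpha d\in\Omega$, then $\|F(z+\alpha d)\|^2$ is strictly decreasing in $\alpha$ on $[0,\bar\alpha]$.*

*Proof* Let $\pi_i(\alpha)=(x_i+\alpha(d_x)_i)(w_i+\alpha(d_w)_i)$. Both factors are positive at $0$, since $x_iw_i>\mu_i\ge0$, and nonnegative at $\bar\alpha$. Hence they are positive on $[0,\bar\alpha)$, and $\log\pi_i$ is concave there. By (4),

$$(\log\pi_i)'(0)=\frac{\mu_i-x_iw_i}{x_iw_i}<0.$$

So $\pi_i$ is positive and strictly decreasing on $[0,\bar\alpha)$. By continuity, $\pi_i^2$ is strictly decreasing on $[0,\bar\alpha]$. Since $H(z+\alpha d)=(1-\alpha)H(z)$,

$$\|F(z+\alpha d)\|^2=(1-\alpha)^2\|H(z)\|^2+\sum_{i=1}^n\pi_i(\alpha)^2,$$

and the claim follows because $\bar\alpha\le1$. □

In a Newton iteration satisfying these hypotheses, take $\bar\alpha=\alpha_k^{\max}$. Then $z^{k+1}=z^k+\alpha_k^{\max}d^k$ meets the requirement of Step 6 for every $\alpha_k$ that Step 5 could return, so the line search can be omitted.

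## 5 Conclusions

The global convergence of Algorithm PGIN reduces to two elementary lower bounds on the slope and one upper bound supplied by the line search. As in [2], the theorem needs no monotonicity, nonsingularity or Lipschitz assumption, and it does not assert that cluster points exist.

The complementarity structure enters the proof of Theorem 1 only through the inequality $\|F(z)+F'(z)d\|\le\kappa\|F(z)\|$, and finite dimension is never used. If that inequality is taken as the definition of an inexact Newton direction, the same proof applies to any continuously differentiable map $F$ between real Hilbert spaces and any nonempty closed convex $\Omega$, with cluster points taken in norm.
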